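# Convergence of the Unsimplified SRV Algorithm for Associative Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

The stochastic real-valued (SRV) algorithm of Gullapalli learns real-valued outputs from evaluative feedback. A learned prediction of the evaluation controls both its exploration and its step size. Gullapalli's convergence theorem covers only a simplified algorithm, which has no predictor, receives two evaluations per step, follows a fixed exploration schedule, and sees linearly independent inputs. In this paper we prove convergence of the algorithm itself, for bounded input distributions with arbitrary support. When the maximal evaluation is attainable and the exploration gain $\kappa$ is small, the weights converge to the optimum with probability $1-O(\kappa)$. They converge with probability one if confined to a compact convex set containing the optimum. The algorithm adapts to the unknown order $p$ of the maximum, with error at most $n^{-1/(4p-2)+o(1)}$. Examples show that convergence with probability one can fail without the restriction on the gain or without confinement.

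## 1. Introduction

Barto and Anandan [2] introduced tasks in which a learner must find the best output for each input from evaluations alone. Gullapalli [6] designed the SRV algorithm for such tasks with real-valued outputs. In [7] he proved a strong convergence theorem after making two simplifications: the predicted evaluation was replaced by a second query to the environment, and the adaptive standard deviation by a deterministic sequence. He also assumed finitely many linearly independent inputs. He argued from simulations that none of this should be needed, and left open which rules for computing the standard deviation $\sigma_n$ ensure $\sum\sigma_n^4<\infty$. In this paper we remove both simplifications and the independence assumption together, and we obtain rates of convergence.

The difficulty lies in the feedback through the predictor. With linearly dependent inputs, a linear predictor generally cannot represent the expected evaluation of the current policy, however fast it learns. Wherever it wrongly predicts the maximal evaluation, the unit neither explores nor corrects its output. Our proof therefore does not try to show that the predictor tracks the expected evaluation. It uses a Lyapunov function in which poor evaluations count against the predictor only on inputs that are being explored, where the progress of the output weights pays for them.

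Several related algorithms have been analyzed. The simplified SRV algorithm is a relative of the Kiefer–Wolfowitz procedure [10]. For Gaussian smoothing with deterministic schedules, Andrieu et al. [1] obtain convergence under very weak regularity. Williams [21] adapts the variance by a gradient rule, and the automata of Santharam et al. [18] keep it above a positive floor. Vasilakos and Loukas [20] give a convergence theorem for a different real-valued unit. Montenegro et al. treat exploration that is fixed [13], or scheduled or learned by gradient steps [14]. Huang and Zhou [9] treat adaptive exploration in linear–quadratic control, and in [19] the exploration is a prescribed function of the parameter.

In actor–critic theory [3, 11, 16] the critic does not control the actor's variance or step size. The small-gain theorem of Olshevsky and Gharesifard [16], for example, assumes a bounded score function and gives stationarity up to the critic's approximation error. Closest in mechanism is the work of Engquist, Ren and Yang [4], whose noise level is a function of the optimality gap. Their gap is observed exactly, there are no inputs, and convergence in probability is proved for a regularized diffusion limit. To our knowledge, no earlier convergence theorem covers the unsimplified SRV algorithm.

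Section 2 defines the tasks and Section 3 states the results. Sections 4 and 5 examine their scope. The main proofs are in the Appendix.

## 2. Associative reinforcement learning

The inputs $x_1,x_2,\ldots$ are independent copies of a random vector $x$ with values in $X\subset\mathbb R^d$. At step $n$ the learner sees $x_n$, emits $z_n\in\mathbb R$, and receives one evaluation $r_n$. Given everything so far, the law of $r_n$ depends only on $(z_n,x_n)$. Write

$$M(z,x)=E\{r\mid z,x\},\qquad R(z,x)=\partial M(z,x)/\partial z .$$

As in [7], the value $1$ denotes the best evaluation. We require $M\le1$ but allow individual evaluations to be unbounded. The goal is to learn the output $\beta(x)$ that maximizes $M(\cdot,x)$. No parametric form is assumed for $M$.

## 3. The SRV algorithm

The unit has output weights $\theta_n$ and predictor weights $\phi_n$, with arbitrary fixed initial values. With independent standard Gaussian variables $\xi_n$, it computes

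$$\mu_n=\theta_n^{\mathsf T}x_n,\qquad \hat r_n=\phi_n^{\mathsf T}x_n,\qquad \sigma_n=s(\hat r_n),\qquad z_n=\mu_n+\sigma_n\xi_n, \tag{1}$$

and updates

$$\theta_{n+1}=\theta_n+\sigma_n(r_n-\hat r_n)(z_n-\mu_n)x_n, \tag{2}$$

$$\phi_{n+1}=\phi_n+\rho_n(r_n-\hat r_n)x_n. \tag{3}$$

These are equations (6)–(10) and (13) of [7]. We call them the *free* algorithm. In the *confined* algorithm, the right side of (2) is projected onto a compact convex set $\Theta$ containing $\theta_1$. The predictor is never projected.

### Assumptions

**H1.** The set $X$ is bounded, $E\{xx^{\mathsf T}\}$ is positive definite, and some vector $a$ satisfies $a^{\mathsf T}x=1$ on $X$.

Positive definiteness is a normalization, since we may replace $\mathbb R^d$ by the span of the support of $x$. The vector $a$ exists whenever the unit has a threshold input, as in Figure 1 of [7]. It also exists whenever $X$ is linearly independent.

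**H2.** Each $M(\cdot,x)$ is locally Lipschitz. For some $K,k\ge0$, both $|R(z,x)|$ (where defined) and $E\{|r|^3\mid z,x\}$ are at most $K(1+|z|)^k$.

**H3.** Each $M(\cdot,x)$ has a unique maximizer $\beta(x)$, and $\beta$ is bounded and measurable. For every $T$ there is $c_T>0$ such that, for all $x$ and almost all $z\in[-T,T]$,

$$(\beta(x)-z)\,R(z,x)\ \ge\ c_T\,\big(M(\beta(x),x)-M(z,x)\big). \tag{4}$$

This is a local form of the weak quasi-convexity of [8], and it holds for concave $M$. For finite $X$ it also holds for any unimodal $M$ whose derivative is continuous and nonzero away from $\beta(x)$ and of order $|z-\beta(x)|^{p-1}$ near it, for some $p\ge1$.

**H4.** The standard deviation is $s(\hat r)=\kappa\,h(1-\hat r)$, with *gain* $\kappa\in(0,1]$. Here $h$ is a fixed measurable function satisfying, for some $h_0>0$,

$$h_0\min(u_+,1)\le h(u)\le\min(u_+,1),\qquad u_+=\max(u,0).$$

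**H5.** The $\rho_n$ are positive and nonincreasing, $\sum\rho_n^2<\infty$, and $\rho_{n+1}^{-1}-\rho_n^{-1}\to0$.

It follows that $n\rho_n\to\infty$ and $\sum\rho_n=\infty$. Examples are $n^{-\gamma}$ with $1/2<\gamma<1$, and $\log(n+2)/(n+2)$.

Define the *defect* of a weight vector by

$$\eta(\theta)=E\big\{1-M(\beta(x),x)+|\beta(x)-\theta^{\mathsf T}x|\big\}.$$

Thus $\eta(\theta^*)=0$ means that $\theta^*$ produces the optimal outputs and that these have expected evaluation $1$. We can now state the main result.

**Theorem 1.** *Assume H1–H5 and $\eta(\theta^*)=0$. Consider the event*

$$\theta_n\to\theta^*,\qquad \phi_n\to a,\qquad z_n-\beta(x_n)\to0,\qquad \sum_n\sigma_n^4<\infty. \tag{5}$$

*(a) For the confined algorithm with $\theta^*\in\Theta$, there is $\kappa_0>0$ such that (5) has probability one for all $\kappa\le\kappa_0$. The threshold $\kappa_0$ does not depend on $\theta_1$, $\phi_1$ or $\{\rho_n\}$.*

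*(b) For the free algorithm, (5) has probability at least $1-C\kappa$, where $C$ does not depend on $\kappa$.*

**Theorem 2.** *In the setting of Theorem 1, suppose that for some $p\ge1$ and $c>0$,*

$$1-M(\beta(x)+y,x)\ge c|y|^p\qquad(|y|\le1,\ x\in X), \tag{6}$$

*and that $\rho_n=O(n^{-\gamma})$ for every $\gamma<p/(2p-1)$. Then both parts of Theorem 1 remain true if we add to (5) that, for every $\nu>0$,*

$$\|\theta_n-\theta^*\|=O\big(n^{-\frac1{4p-2}+\nu}\big),\qquad \sum_{n\le N}\big(1-M(z_n,x_n)\big)=O\big(N^{\frac{3p-2}{4p-2}+\nu}\big). \tag{7}$$

The choice $\rho_n=\log(n+2)/(n+2)$ serves for every $p$, so the unit need not know $p$. The last theorem allows optimal outputs that are nonlinear in the input and maxima below $1$.

**Theorem 3.** *Assume H1–H5, consider the confined algorithm, and let $\eta=\min_\Theta\eta(\theta)$. There are $\kappa_0>0$ and $C$, depending only on $\Theta$, $\phi_1$, $\{\rho_n\}$ and the constants in H1–H4, such that for all $\kappa\le\kappa_0$ and all $N$,*

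$$\frac1N\sum_{n\le N}E\{1-r_n\}\le C\big(\eta+(\kappa^3N)^{-1/4}\big). \tag{8}$$

*If $\eta>0$, then $\Pr\{\sigma_n\to0\}=0$ for every gain.*

## 4. Discussion

1. Compared with the theorem of [7], we allow infinitely many and linearly dependent inputs, kinks in $M$, and polynomial growth. We ask more in four respects: zero defect, a small gain, the quantitative unimodality (4), and a third moment instead of a second. Theorem 3 shows that zero defect is necessary for the exploration of the confined algorithm to vanish. Section 5 shows that the gain must be restricted. We do not claim that the last two conditions are necessary.

2. Both tasks simulated in [7], with either evaluation function, satisfy H1–H3, have zero defect, and satisfy (6) with $p=1$. Those simulations used a logistic predictor and a constant $\rho_n$, a variant of (1)–(3) that we do not analyze.

3. For $p=1$, the predictor makes the algorithm strictly better than its simplified version under any nonincreasing schedule allowed in [7]. By (7), our cumulative loss is at most $N^{1/2+o(1)}$. Under a schedule, $|z_n-\beta(x_n)|\ge\sigma_n$ has conditional probability at least $\Pr\{\xi_n\ge1\}$. By (6) and the martingale law of large numbers, the cumulative loss is eventually at least $cN\sigma_N$. The requirement $\sum\sigma_n^3=\infty$ then forces it above $N^{2/3-\nu}$ infinitely often, for every $\nu>0$.

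   For $p=1$ the error exponent $1/2$ also cannot be improved uniformly by any algorithm. Indeed, take $M=1-|z-\theta^{*\mathsf T}x|$ with Gaussian noise. Two values of $\theta^*$ at distance $n^{-1/2}$ give laws of the first $n$ steps with bounded Kullback–Leibler divergence. We make no optimality claim for $p>1$.

4. For the simplified algorithm, linear independence can be removed by a routine argument that needs no extra condition on the evaluations. Suppose that $X$ is bounded, $E\{xx^{\mathsf T}\}$ is positive definite, $\beta(x)=\theta^{*\mathsf T}x$, and assumptions A1 and A3–A5 of [7] hold with bounds uniform in $x$. Gaussian integration by parts shows that the mean step at input $x$ is $(\sigma_n^3R(\mu_n,x)+O(\sigma_n^4))x$. (Lemma 2 of [7] omits the remainder, which is generally nonzero but harmless.) With $e_n=\theta_n-\theta^*$, and $E_n$ the expectation given the past,
$$E_n\|e_{n+1}\|^2\le(1+C\sigma_n^4)\|e_n\|^2+C\sigma_n^4-2\sigma_n^3\Psi(e_n).$$
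Here $\Psi(e)=-E\{e^{\mathsf T}x\,R(\beta(x)+e^{\mathsf T}x,x)\}$ is continuous and positive for $e\ne0$. By the Robbins–Siegmund theorem, stated in the Appendix, $\|e_n\|$ converges and $\sum\sigma_n^3\Psi(e_n)<\infty$. Hence $e_n\to0$ with probability one.

## 5. Two counterexamples

In both examples $d=1$, $x\equiv1$, $h(u)=\min(u_+,1)$, $\phi_1=1/2$ and $\rho_n=n^{-3/4}/20$. Assumptions H1–H5 hold, and $\theta^*=0$ has zero defect.

### A. A steep task

No single gain serves for all tasks, because exploration can cause enough loss to sustain itself.

**Proposition 1.** *Given $\kappa$, let $r=1-4|z|/\kappa$. For both the free and the confined algorithm, $\sigma_n=\kappa$ infinitely often with probability one.*

### B. A flat task

The next task has binary evaluations and satisfies all the assumptions on the task made in [7]. It shows that the theorem of [7] does not carry over verbatim to the original algorithm, and that the probability in Theorem 1(b) cannot be raised to one.

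**Proposition 2.** *Let $r\in\{0,1\}$ have mean $M(z)=(1+e^{-z^2/2})/2$. For every $\kappa\in(0,1]$ and every $\theta_1$, the free algorithm has positive probability that $\sigma_n\ge\kappa/4$ for all $n$ and $\theta_n$ does not converge.*

## 6. Conclusion

With a small gain and confined weights, the SRV algorithm converges to the optimum whenever it can attain the maximal evaluation. It needs no second evaluation, no exploration schedule and no independence of the inputs. Its predictor supplies a level of exploration adapted to the unknown shape of the maximum. Without confinement it can fail, but only with probability $O(\kappa)$. Whether the exponents in (7) are exact for this algorithm when $p>1$ remains open.

## Appendix

### Convergence Proof

Like the argument of Gladyshev [5] used in [7], the proof rests on supermartingales. Let $E_n$ denote expectation given everything before $x_n$ is drawn.

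We use the theorem of Robbins and Siegmund [17]. Suppose that $X_n,a_n,b_n,d_n$ are nonnegative and adapted, and $E_nX_{n+1}\le(1+a_n)X_n+b_n-d_n$. Then, almost surely on $\{\sum(a_n+b_n)<\infty\}$, $X_n$ has a finite limit and $\sum d_n<\infty$. In particular, an adapted nonnegative series converges almost surely where the series of its conditional expectations does.

We treat the confined algorithm first. Fix any $\theta^*\in\Theta$ and put $\eta=\eta(\theta^*)$. Let $B\ge1$ bound $\|x\|$, and let $\lambda$ be the least eigenvalue of $E\{xx^{\mathsf T}\}$. Positive constants $c,C$ may change from line to line. Unless stated otherwise they do not depend on $\kappa$, $n$, $\eta$ or the parameter $\delta$ below. In Lemmas 1 and 2 they depend only on $\Theta$ and the constants in H1–H4.

Set $L=1-M\ge0$ and

$$e_n=\theta_n-\theta^*,\qquad w_n=a-\phi_n,\qquad u_n=w_n^{\mathsf T}x_n=1-\hat r_n,\qquad Y_n=1-r_n-u_n,$$

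$$L_n=L(z_n,x_n),\qquad F_n=E_nL_n,\qquad D_n=E_n\{\sigma_n^3L_n\}.$$

Projection does not increase the distance to $\theta^*$, so

$$w_{n+1}=w_n+\rho_nY_nx_n,\qquad \|e_{n+1}\|\le\|\tilde e_{n+1}\|,\quad\text{where }\ \tilde e_{n+1}=e_n-\sigma_n^2Y_n\xi_nx_n .$$

Since $|z_n|\le C+|\xi_n|$, H2 gives

$$F_n\le C,\qquad E_n\{Y_n^2(1+\xi_n^2)\}\le C(1+\|w_n\|^2),\qquad E_n|Y_n|^3\le C(1+\|w_n\|^3). \tag{9}$$

Therefore, for large $n$,

$$E_n\|w_{n+1}\|^2\le\|w_n\|^2+2\rho_n(C\|w_n\|-\lambda\|w_n\|^2)+C\rho_n^2(1+\|w_n\|^2)\le(1-\lambda\rho_n)\|w_n\|^2+C\rho_n .$$

The first inequality holds for all $n$, and so

$$\sup_nE\|w_n\|^2\le C. \tag{10}$$

We now define the Lyapunov function of the predictor. Let $\varepsilon=\min\{1,\,1/(2\|a\|),\,\lambda/(2B)\}$. For $\delta\in(0,1]$ put

$$S=\sqrt{\|w\|^2+\delta^2},\quad m=\min(S,1),\quad V=S-\varepsilon a^{\mathsf T}w,\quad U_\delta(w)=G(V),\quad G(v)=\frac{v^4}{1+v^2}.$$

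Perturbing a Lyapunov function to make its decrease strict is a standard device [12]. Here the term $-\varepsilon a^{\mathsf T}w$ makes a loss on a poorly explored input *decrease* $V$. The parameter $\delta$ resembles the regularization in [4], but it enters only the analysis.

**Observation.** We have $S/2\le V\le3S/2$, $\|\nabla V\|\le3/2$ and $\|\nabla^2V\|\le1/S$. Also

$$G'(v)=\frac{2v^3(2+v^2)}{(1+v^2)^2},\qquad G''(v)=\frac{12v^2+6v^4+2v^6}{(1+v^2)^3}.$$

Writing $\asymp$ for equality up to constant factors, we obtain

$$U_\delta\asymp S^2m^2,\qquad G'(V)\asymp Sm^2,\qquad \|\nabla^2U_\delta\|\le Cm^2,\qquad \delta\le m\le S. \tag{11}$$

Moreover, $U_\delta(w)$ is nondecreasing in $\delta$.

In the next two lemmas $S$, $m$, $V$ and $U=U_\delta$ are evaluated at $w_n$.

**Lemma 1.** *For every $\delta\in(0,1]$,*

$$E_n\{\sigma_n^4(1+Y_n^2\xi_n^2)\}\le C\kappa^4U, \tag{12}$$

$$E_n\|\tilde e_{n+1}\|^2\le\|e_n\|^2-c_1D_n+C\kappa^4U+C\kappa^3m^3\eta. \tag{13}$$

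**Proof:** By H4, $\sigma_n\le B\kappa m$. Since $m^2(1+S^2)\le2S^2$, (12) follows from (9) and (11).

For (13), condition also on $x_n=x$, and drop $n$ and $x$ from the notation. The step vanishes when $\sigma=0$, so assume $\sigma>0$. Gaussian integration by parts (as in [15]) gives

$$E\{Y\xi\}=E\{L(\mu+\sigma\xi)\xi\}=\sigma EL'(z).$$

The cross term in $\|\tilde e_{n+1}\|^2$ therefore has mean $-2\sigma^3t\,EL'(z)$, where

$$t=e^{\mathsf T}x=(z-\beta)-\sigma\xi+(\beta-\theta^{*\mathsf T}x).$$

Let $T=1+B\max_\Theta\|\theta\|$. If $\sigma|\xi|\le1$, then $|z|\le T$, and (4) gives $(z-\beta)L'(z)\ge c_T(L(z)-L(\beta))$. If $\sigma|\xi|>1$, both sides of this inequality are bounded in absolute value by $C(1+|\xi|)^{k+1}\le C\sigma(1+|\xi|)^{k+2}$. Also $E\{(1+|\xi|)|L'(z)|\}\le C$. Hence

$$t\,EL'(z)\ge c_TEL(z)-C\sigma-C\big(L(\beta)+|\beta-\theta^{*\mathsf T}x|\big).$$

Multiply by $-2\sigma^3$ and average over $x$. The last term contributes at most $C\kappa^3m^3\eta$. The term in $\sigma^4$ and the squared step are bounded by (12). □

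**Lemma 2.** *There is $\rho_0>0$ such that, whenever $\rho_n\le\min(\rho_0,\delta^2)$,*

$$E_nU_\delta(w_{n+1})\le U+\rho_n\big(C_2\kappa^{-3}D_n-c_2(\delta^3F_n+U)+C\delta^4\big). \tag{14}$$

**Proof:** Write $\rho=\rho_n$ and expand $U_\delta$ to first order at $w_n$. We first show that the remainder has conditional mean at most $C\rho^2S^2$. If $S\ge1$, this follows from (9) and the boundedness of the Hessian. If $S<1$, then by (11) the Hessian on the segment from $w_n$ to $w_{n+1}$ has norm at most

$$C\min(S+B\rho|Y_n|,1)^2\le C(S^2+\rho|Y_n|).$$

By (9) the mean remainder is at most $C\rho^2(S^2+\rho)$, and $\rho\le\delta^2\le S^2$.

Since $a^{\mathsf T}x_n=1$, the first-order term has conditional mean

$$\rho\,G'(V)\,E_n\{(u_n/S-\varepsilon)(L_n-u_n)\}.$$

By the choice of $\varepsilon$,

$$-E_n\{(u_n/S-\varepsilon)u_n\}\le-\lambda\frac{S^2-\delta^2}{S}+\varepsilon BS\le-\frac{\lambda S}2+\lambda\delta. \tag{15}$$

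Let $J=E_n\{L_n\mathbf 1(u_n\ge\varepsilon S/2)\}$. Since $L_n\ge0$ and $u_n\le BS$,

$$E_n\{(u_n/S-\varepsilon)L_n\}\le-\frac\varepsilon2F_n+BJ. \tag{16}$$

When $u_n\ge\varepsilon S/2$, H4 gives $\sigma_n\ge\kappa h_0\varepsilon m/2$. Thus $m^3J\le C\kappa^{-3}D_n$.

As $J\le F_n\le C$, there is a constant $S_0\ge1$ such that $BJ\le\lambda S/4$ whenever $S\ge S_0$. If instead $S\le S_0$, then $G'(V)\le Cm^3$. In both cases,

$$G'(V)BJ\le C_2\kappa^{-3}D_n+\frac\lambda4SG'(V). \tag{17}$$

Combining (15)–(17) with (11) and the bound on the remainder,

$$\frac{E_nU_\delta(w_{n+1})-U}{\rho}\le C_2\kappa^{-3}D_n-c\delta^3F_n-cS^2m^2+C(\delta Sm^2+\rho S^2).$$

With these constants, choose $A\ge1$ so that $C(A^{-1}+A^{-2})\le c/2$, and set $\rho_0=A^{-2}$. If $S\ge A\delta$, then $\rho\le m^2/A^2$, so the last term is at most $cS^2m^2/2$. If $S<A\delta$, it is at most a constant times $\delta^4$. This proves (14). □

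The next lemma is the key estimate. It gives the progress $\delta_n^3F_n$ at cost $\delta_n^4$ that a schedule $\delta_n$ would give, simultaneously for every admissible schedule.

**Lemma 3.** *There are constants $\Lambda,\kappa_0>0$ and $n_0\ge2$ with the following property. Let $\kappa\le\kappa_0$, let $\delta_n\in(0,1]$ be deterministic and nonincreasing, and put*

$$U_n=U_{\delta_n}(w_n),\qquad W_n=\|e_n\|^2+\Lambda\kappa^3U_n/\rho_{n-1}.$$

*Then, for each $n\ge n_0$ with $\delta_n\ge\max(\eta,\sqrt{\rho_n})$,*

$$E_nW_{n+1}\le W_n-c\kappa^3(\delta_n^3F_n+U_n)+C\kappa^3\delta_n^4. \tag{18}$$

*Moreover $EW_{n_0}\le C$, and $\kappa_0$ depends only on $\Theta$ and the constants in H1–H4.*

**Proof:** Take $\Lambda=c_1/C_2$, and take $n_0$ large enough that $\rho_{n_0}\le\rho_0$. Add $\Lambda\kappa^3/\rho_n$ times (14) to (13), both with $\delta=\delta_n$, and use $U_{n+1}\le U_{\delta_n}(w_{n+1})$. The terms in $D_n$ cancel.

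For any $\nu>0$,

$$m^3\eta\le m^3\delta_n\le\nu m^4+\nu^{-3}\delta_n^4,\qquad m^4\le CU_n .$$

The coefficient of $\kappa^3U_n$ in the resulting bound on $E_nW_{n+1}-W_n$ is thus

$$-\Lambda c_2+C\nu+C\kappa+\Lambda(\rho_n^{-1}-\rho_{n-1}^{-1}).$$

Choose $\nu$ and $\kappa_0$ small, and increase $n_0$ using H5, so that each of the last three terms is at most $\Lambda c_2/4$. This gives (18). The bound on $EW_{n_0}$ follows from (10). □

**Lemma 4.** *Let $\ell(\theta)=EL(\theta^{\mathsf T}x,x)$. For every gain, $\liminf\ell(\theta_n)=0$ almost surely on $\{\sigma_n\to0\}$. The function $\ell$ is continuous, and $\ell(\theta)=0$ implies $\eta(\theta)=0$.*

**Proof:** Let $b_n$ be the mean of $L_n-L(\mu_n,x_n)$ given the past and $x_n$. By H2, $|b_n|\le C\sigma_n$. The variables $\zeta_n=1-r_n-b_n-\ell(\theta_n)$ satisfy $E_n\zeta_n=0$ and $E_n\zeta_n^2\le C$, so $\sum\rho_n\zeta_n$ converges almost surely. Now

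$$a^{\mathsf T}w_{n+1}=a^{\mathsf T}w_n+\rho_n\big(\ell(\theta_n)+b_n-u_n+\zeta_n\big).$$

If $\sigma_n\to0$, then $b_n\to0$ and, by H4, $\limsup u_n\le0$. If also $\liminf\ell(\theta_n)>0$, then $a^{\mathsf T}w_n\to\infty$ because $\sum\rho_n=\infty$. By (10) and Fatou's lemma, this has probability zero.

Continuity of $\ell$ follows from H2. If $\ell(\theta)=0$, then almost surely $M(\theta^{\mathsf T}x,x)=1$, and so $\theta^{\mathsf T}x=\beta(x)$. □

**Proof of Theorem 1:** (a) Apply Lemma 3 with $\eta=0$ and $\delta_n=\min(1,\sqrt{\rho_n})$. Sum the expectations in (18), and use (10) for $n<n_0$. This gives

$$\kappa^3\sum_nEU_n\le C. \tag{19}$$

Hence $U_n\to0$ almost surely, and $w_n\to0$ by (11). By (12), $\sum\sigma_n^4<\infty$ almost surely. Since $E_n\{\sigma_n^4\xi_n^4\}=3E_n\sigma_n^4$, also $\sigma_n\xi_n\to0$.

By (13) and the Robbins–Siegmund theorem, $\|e_n\|$ converges. By Lemma 4 and compactness, a subsequence of $\theta_n$ tends to a point of zero defect. By H1 the only such point is $\theta^*$. So $e_n\to0$, and (5) follows.

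(b) Let $\Theta$ be the ball about $\theta^*$ of radius $(\|e_1\|^2+2)^{1/2}$. We may assume $\kappa\le\kappa_0$, since other gains are covered by enlarging $C$. Couple the free and confined algorithms so that they agree until the projection first acts. By (a), it suffices to show that it ever acts with probability at most $C\kappa$.

For the confined algorithm write $\|\tilde e_{n+1}\|^2-\|e_n\|^2=I_n+Q_n$, where

$$I_n=-2\sigma_n^2Y_n\xi_ne_n^{\mathsf T}x_n,\qquad Q_n=\sigma_n^4Y_n^2\xi_n^2\|x_n\|^2 .$$

By Lemma 1, each of $(E_nI_n)_+$, $E_nI_n^2$ and $E_nQ_n$ is at most $C\kappa^4U_n$.

If the projection first acts at step $N$, then $\sum_{n\le N}(I_n+Q_n)>2$. So either the martingale $\sum(I_n-E_nI_n)$ exceeds $1$ at some time, or $\sum((E_nI_n)_++Q_n)>1$. By the inequalities of Doob and Markov, this has probability at most $C\kappa^4\sum EU_n$. By (19), that is at most $C\kappa$. □

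**Proof of Theorem 2:** By the coupling just used, it suffices to treat the confined algorithm. Constants may now depend on $\kappa$ and on the exponents chosen below.

By (4), $L(\cdot,x)$ is monotone on each side of $\beta(x)$. So (6) gives $L(z,x)\ge c\min(|z-\beta(x)|,1)^p$. Given the past and $x_n$, we have $|z_n-\beta(x_n)|\ge|e_n^{\mathsf T}x_n|$ with probability at least $1/2$, and the right side is bounded. Therefore

$$F_n\ge cE_n|e_n^{\mathsf T}x_n|^p\ge c\|e_n\|^p. \tag{20}$$

The last step holds because $E|e^{\mathsf T}x|^p$ is continuous and positive on the unit sphere.

Put $\alpha_p=1/(2p-1)$. Choose $\alpha$ and $b$ with

$$0<\alpha<\alpha_p,\qquad \frac{1+\alpha}4<b<\frac{1+\alpha_p}4=\frac p{4p-2},$$

and let $\delta_n=n^{-b}$. Then $\rho_n\le\delta_n^2$ for large $n$.

Multiply (18) by $(n+1)^\alpha\le n^\alpha+n^{\alpha-1}$. Since $n\rho_{n-1}\to\infty$, the part of $n^{\alpha-1}W_n$ containing $U_n$ is eventually absorbed by $-cn^\alpha U_n$. Applying (20) to half of the term in $F_n$, we get for large $n$

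$$E_n\{(n+1)^\alpha W_{n+1}\}\le n^\alpha W_n-cn^{\alpha-3b}F_n+Cn^{\alpha-4b}+Z_n,$$

$$Z_n=n^\alpha\big(n^{-1}\|e_n\|^2-cn^{-3b}\|e_n\|^p\big)_+ .$$

Here $\sum n^{\alpha-4b}<\infty$. Provided $\sum Z_n<\infty$ almost surely, the Robbins–Siegmund theorem gives

$$\sup_nn^\alpha\|e_n\|^2<\infty,\qquad \sum_nn^{\alpha-3b}L_n<\infty\qquad\text{almost surely.} \tag{21}$$

We check the proviso in three cases.

*Case $p=2$.* Here $3b<1$, so $Z_n=0$ for large $n$.

*Case $p>2$.* If $Z_n>0$, then $\|e_n\|^{p-2}\le Cn^{3b-1}$. Since $1-3b>(p-2)\alpha_p/2$, this gives $\|e_n\|^2\le Cn^{-\alpha_p}$. Hence $Z_n\le Cn^{\alpha-\alpha_p-1}$, which is summable.

*Case $1\le p<2$.* If $Z_n>0$, then $\|e_n\|^{2-p}\ge cn^{1-3b}$. Suppose that $n^{\alpha'}\|e_n\|^2$ is already known to be almost surely bounded, as it is for $\alpha'=0$. Suppose also that

$$\alpha<g(\alpha'):=\frac{1+2(2-p)\alpha'}3 .$$

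For every $b$ close enough to $(1+\alpha)/4$ we have $3b-1<(2-p)\alpha'/2$. Then $Z_n=0$ eventually, and (21) holds. The map $g$ is affine, has slope in $(0,2/3]$, and fixes $\alpha_p$. Its iterates from $0$ increase to $\alpha_p$, so finitely many repetitions reach any $\alpha<\alpha_p$.

Thus (21) holds with $\alpha$ arbitrarily close to $\alpha_p$, which is the first bound in (7). Since $3b-\alpha>0$, it also gives $\sum_{n\le N}L_n=O(N^{3b-\alpha})$. As $\alpha\to\alpha_p$, this exponent tends to $(3-\alpha_p)/4=(3p-2)/(4p-2)$. □

**Proof of Theorem 3:** Let $\theta^*$ minimize the defect on $\Theta$, and put $\delta=\max(\eta,(\kappa^3N)^{-1/4})$. Note that $E\{1-r_n\}=EF_n$. If $\delta>1$, then (8) follows from (9).

Otherwise apply Lemma 3 with $\delta_n=\min(1,\max(\delta,\sqrt{\rho_n}))$ and sum the expectations:

$$c\kappa^3\delta^3\sum_{n_0\le n\le N}EF_n\le C+C\kappa^3N\delta^4\le C\kappa^3N\delta^4 .$$

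The terms with $n<n_0$ contribute at most $C\le CN\delta$ to $\sum EF_n$. This proves (8).

If $\eta>0$, then $\min_\Theta\ell>0$ by Lemma 4, and the same lemma gives $\Pr\{\sigma_n\to0\}=0$. □

**Proof of Proposition 1:** Here $w_{n+1}=(1-\rho_n)w_n+4\rho_n|z_n|/\kappa>0$. Let $\chi_n$ be the indicator of $\{|z_n|\ge\sigma_n/2\}$. Then $E_n\chi_n\ge\Pr\{|\xi_n|\ge1/2\}>0.6$. Since $\sum\rho_n(\chi_n-E_n\chi_n)$ converges, $\sum\rho_n(2\chi_n-1)=+\infty$ almost surely.

Whenever $w_n\le1$ we have $\sigma_n=\kappa w_n$, so $w_{n+1}\ge w_n(1+\rho_n(2\chi_n-1))$ and

$$\log w_{n+1}\ge\log w_n+\rho_n(2\chi_n-1)-\rho_n^2 .$$

If $w_n\le1$ for all large $n$, this would give $w_n\to\infty$, a contradiction. Hence $w_n>1$, and so $\sigma_n=\kappa$, infinitely often. □

**Proof of Proposition 2:** Constants may depend on $\kappa$. Let $\tau$ be the first $n$ with $|w_n-1/2|>1/4$. Put $\Delta_n=\theta_{n+1}-\theta_n$ and $\psi(\theta)=e^{-\theta^2/4}$. A Gaussian integral gives

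$$F_n=\frac12-\frac1{2\sqrt{1+\sigma_n^2}}\exp\Big(-\frac{\theta_n^2}{2(1+\sigma_n^2)}\Big),$$

and $E_n\Delta_n$ is $-\sigma_n^3$ times the derivative of this expression in $\theta_n$. Consequently

$$|F_n-\tfrac12|\le\psi(\theta_n),\qquad \theta_nE_n\Delta_n\le0,\qquad |E_n\Delta_n|\le|\theta_n|\psi(\theta_n). \tag{22}$$

For $n<\tau$ we have $\kappa/4\le\sigma_n\le1$ and $1/4\le|Y_n|\le1$, so

$$\kappa^2|\xi_n|/64\le|\Delta_n|\le|\xi_n|. \tag{23}$$

Given $\xi_n$, the event $r_n=1$ has probability at least $1/2$, and on it $\Delta_n$ has the sign of $\xi_n$. So for $n<\tau$, with conditional probability bounded below, $\Delta_n$ points away from $0$ and has size between $\kappa^2/128$ and $1$.

We use this to bound the time spent near the origin. For $A>0$ let

$$\Gamma(\theta)=\sqrt{1+(|\theta|-A)_+^2}-1 .$$

This function is convex and continuously differentiable, with $|\Gamma'|\le1$ and $|\theta|-A-1\le\Gamma(\theta)\le|\theta|$. For $|\theta|>A$ it satisfies $\Gamma''(\theta)\ge(1+|\theta|)^{-3}$.

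Suppose $n<\tau$ and $|\theta_n|\ge A$. Using the second derivative on the outward steps just described, and convexity on all other steps,

$$E_n\Gamma(\theta_{n+1})-\Gamma(\theta_n)\ge-|\theta_n|\psi(\theta_n)+c(2+|\theta_n|)^{-3},$$

with $c$ independent of $A$. Fix $A$ so large that the right side is at least $\psi(\theta_n)$. If $n<\tau$ and $|\theta_n|<A$, then $\Gamma(\theta_n)=0$, while $E_n\Gamma(\theta_{n+1})\ge c$ by (23). So the mean increment of $\Gamma$ is at least $c\psi(\theta_n)$ for all $n<\tau$.

Condition on the first step. We have $|w_2-1/2|=\rho_1/2$, so $\tau>2$. Put $q_n=E_2\{\psi(\theta_n)\mathbf 1(n<\tau)\}$. By (22) and (23), $E_2\theta_{(N+1)\wedge\tau}^2\le\theta_2^2+N$. Therefore

$$c\sum_{n=2}^Nq_n\le\sqrt{\theta_2^2+N}-\Gamma(\theta_2)\le\sqrt N+A+1,$$

uniformly in $\theta_2$. By (23), each $q_n$ tends to $0$ as $|\theta_2|\to\infty$. Also $\rho_N\sqrt N\to0$ and $\sum(\rho_n-\rho_{n+1})\sqrt n<\infty$. Summation by parts and dominated convergence now give $\sum_{n\ge2}\rho_nq_n\to0$ as $|\theta_2|\to\infty$.

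Finally, put $v_n=w_n-1/2$. For $n<\tau$, (22) gives

$$E_nv_{n+1}^2\le v_n^2+2\rho_nv_n(F_n-\tfrac12-v_n)+\rho_n^2\le v_n^2+\rho_n\psi(\theta_n)+\rho_n^2 .$$

Stopping at $\tau$, we obtain

$$\tfrac1{16}\Pr\{\tau<\infty\mid\theta_2,w_2\}\le\sum_{n\ge1}\rho_n^2+\sum_{n\ge2}\rho_nq_n\le\tfrac1{100}+\sum_{n\ge2}\rho_nq_n .$$

So $\tau=\infty$ has conditional probability at least $1/2$ when $|\theta_2|$ is large. By (23), such values of $\theta_2$ have positive probability. On $\{\tau=\infty\}$ we have $\sigma_n\ge\kappa/4$ for all $n$, and by (23) $\Delta_n$ almost surely does not tend to $0$. □
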